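# How long can the nominal delay be? A trace criterion for delayed observers and application to observer-controller co-design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the longest nominal delay that can be used in the observer-based compensator of Alves Lima et al., where a square gain acts on a delayed measurement of the whole state of a plant of order $n$. To the plant and the delay $d$ we attach an index $\nu_d$, given by the smallest eigenvalue of a Toeplitz matrix of traces. Stabilizing gains exist only if $\nu_d<n$. For a cyclic plant matrix and a constant delay, they exist if $\nu_d\le n-8d$. Under fast sampling the gap between the two conditions is $o(n)$, for cyclic plants whose spectral radius times the delay stays bounded. We then measure the conservatism of the co-design LMIs, which never accept a nominal delay of $1/p$ or more if $p$ is a real unstable pole of the plant before sampling. Under fast sampling and as $n\to\infty$, the limit of the compensator itself is $(2+o(1))/p$ for a Jordan block. It is $(\ln n+\ln\ln n+O(1))/p$ for every cyclic plant with a single unstable pole and spectral radius $O(p)$. In both cases the gains also tolerate sufficiently small relative variations of the delay, at any rate.

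## I. Introduction

A sensor delay is often compensated by an observer that compares the measurement with a delayed copy of its own state. Alves Lima, Della Rossa, Gouaisbaut, Jungers and Tarbouriech [1] use this scheme when the whole state is measured with an unknown delay $d(k)\in[d_m,d_M]$. Their observer contains a constant nominal delay $d_{\rm n}\in[d_m,d_M]$, and all gains are computed from one set of linear matrix inequalities (LMIs). They suggest richer path-complete criteria as a route to better results. Any such improvement is limited by the compensator itself. Since $d_m\le d_{\rm n}$, the longest usable nominal delay bounds the latency that it can handle.

For a scalar plant the limit is known. An eigenvalue $\lambda$ and a delay $d$ must satisfy $|\lambda|<1+1/d$ (see, e.g., [2]), which becomes $ph<1$ for a continuous-time pole $p$ and delay $h$. Recent LMI designs for a full observer gain stop at the same value: Example 1 of [3] has $p=0.5$ and reaches $h=1.99$. For gains of rank one, methods based on multiple roots give conditions for plants with real poles [4]. They also give specially tuned plants of order $n$ that tolerate much longer delays [5]. We are not aware of a result that determines what a general square gain can do for a given plant of high order.

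This paper answers that question asymptotically for cyclic plant matrices, a class that includes all matrices with distinct eigenvalues. The contributions are:

i) The co-design LMIs of [1] never pass the scalar limit (Proposition 1).

ii) A single eigenvalue computation gives a necessary condition for every plant. For cyclic plants it is sufficient with an explicit margin (Theorem 1). Under fast sampling, and with a bounded normalized spectrum, a margin $o(n)$ suffices (Theorem 2).

iii) Under fast sampling, a plant with real nonnegative poles of mean $p$ cannot tolerate more than $2/p$, and Jordan blocks approach this value (Corollary 1).

iv) Under fast sampling, for cyclic plants with a single unstable pole $p$ and spectral radius $O(p)$, the limit is $(\ln n+\ln\ln n+O(1))/p$ (Theorem 3). The LMIs therefore lose an unbounded factor on this whole class.

**Notation.** The spectral radius is $\rho(\cdot)$, and $v^*$ is the conjugate transpose of $v$. A square matrix is *cyclic* if each eigenvalue has a single Jordan block. Real cyclic matrices with the same characteristic polynomial are similar over $\mathbb R$. Plants and gains are real. The norm of $L^2(0,1)$ is $\|\cdot\|$. For real functions $\kappa,\phi$ on $[0,1]$,

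$$Q_\kappa(\phi)=\int_0^1\!\!\int_0^1\kappa(|t-t'|)\phi(t)\phi(t')\,dt\,dt',\qquad 
\|\kappa\|_*=|\kappa(0)|+\int_0^1\frac{|\kappa(t)-\kappa(0)|}{t}\,dt .$$

For a rational function $a(s)=\prod_i(s-\alpha_i)/\prod_l(s-\beta_l)$ we put $\kappa_a(t)=\sum_ie^{\alpha_it}-\sum_le^{\beta_lt}$. If $\chi$ is the characteristic polynomial of $A$, then $\kappa_\chi(t)=\operatorname{tr}e^{tA}$.

## II. Theoretical preliminaries

### A. Plant, compensator and problem formulation

The plant and compensator of [1] are

$$
\begin{aligned}
x_p(k+1)&=A_px_p(k)+B_pu(k), & y(k)&=x_p(k-d(k)),\\
\hat x_p(k+1)&=A_p\hat x_p(k)+B_pu(k)+Le_y(k), & u(k)&=K\hat x_p(k)+Fe_y(k),
\end{aligned}\tag{1}
$$

where $x_p\in\mathbb R^n$, the pair $(A_p,B_p)$ is controllable, $e_y(k)=y(k)-\hat x_p(k-d_{\rm n})$, and $1\le d_m\le d_{\rm n}\le d_M$. With $e=x_p-\hat x_p$ and $x=(x_p,e)$, the closed loop is

$$x(k+1)=Ax(k)+A_{\rm n}x(k-d_{\rm n})+A_{\rm d}x(k-d(k)),\tag{2}$$

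$$A=\begin{bmatrix}A_p+B_pK&-B_pK\\0&A_p\end{bmatrix},\quad 
A_{\rm n}=\begin{bmatrix}-B_pF&B_pF\\L&-L\end{bmatrix},\quad 
A_{\rm d}=\begin{bmatrix}B_pF&0\\-L&0\end{bmatrix}.$$

If $d(k)\equiv d_{\rm n}=d$, system (2) is block triangular. One diagonal block is $A_p+B_pK$, and the other is

$$e(k+1)=A_pe(k)-Le(k-d).\tag{3}$$

We call an integer $d\ge1$ *admissible* for $A_p$ if some $L$ makes (3) asymptotically stable. Equivalently,

$$\pi_L(\zeta)=\det(I-\zeta A_p+\zeta^{d+1}L)$$

has no zero in $|\zeta|\le1$ for some $L$. Admissibility of $d_{\rm n}$ is necessary for stabilizing gains $K,L,F$ to exist on any interval $[d_m,d_M]$ containing $d_{\rm n}$. It is also sufficient when $d_m=d_M$.

**Problem 1.** Given $A_p$, determine the admissible delays and compare them with those accepted by the LMIs of [1].

### B. The limit of the co-design conditions

Corollary 1 of [1] contains two families of inequalities, numbered (27) and (28) there, and both include the case $d(k)=d_{\rm n}$. Average these two inequalities and undo the change of variables of [1]. (We read the first block of their $\bar{\mathcal L}$ as $-J^\top$, as that change of variables requires.) For every nonzero complex vector $(x_+,x_0,\dots,x_{d_M})$, this gives

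$$
\begin{aligned}
&V(x_+,x_0,\dots,x_{d_M-1})-V(x_0,\dots,x_{d_M})\\
&\quad+2\operatorname{Re}\big[(x_++\varepsilon x_0)^*N\big(-x_++Ax_0+(A_{\rm n}+A_{\rm d})x_{d_{\rm n}}\big)\big]<0 .
\end{aligned}\tag{4}
$$

Here $V$ is a nonnegative Hermitian form, $\varepsilon$ is a real tuning scalar, and the multiplier $N=\operatorname{diag}(N_1,N_2)$ is block diagonal.

**Proposition 1.** If (4) holds for some such $V,\varepsilon,N$ and some $K,L,F$, then $\rho(A_p)<1+1/d_{\rm n}$.

*Proof.* Write $d=d_{\rm n}$. Let $A_pv=\lambda v$ with $v\ne0$, and put $\alpha=v^*N_2v$ and $\beta=v^*N_2Lv$. Taking $x_+=(0,v)$ and all $x_j=0$ gives $\operatorname{Re}\alpha>0$.

Next let $|z|\ge1$, $x_+=z(0,v)$ and $x_j=z^{-j}(0,v)$. The first line of (4) equals $(|z|^2-1)V(x_0,\dots,x_{d_M})\ge0$. The second line is therefore nonzero, so $\alpha(z-\lambda)+\beta z^{-d}\neq0$. Thus all roots of $z^{d+1}-\lambda z^d+\beta/\alpha$ lie in the open unit disc. By the Gauss–Lucas theorem, so does the root $d\lambda/(d+1)$ of its derivative. ∎

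**Remark 1.** The proof does not use the structure of $V$, so a richer quadratic functional cannot help. The same limit holds for every gain $L$ that commutes with $A_p$, because simultaneous triangularization reduces (3) to scalar equations.

### C. Characteristic polynomials obtained with a square gain

Over $\mathbb C$, a general plane curve is the determinant of a matrix of linear forms. This goes back to Dixon [6]; see also [7]. We need a real version with a prescribed constant term. Its proof adapts the classical construction from polynomials that vanish at chosen points of the curve.

**Lemma 1.** Let $A_0\in\mathbb R^{n\times n}$ be cyclic, with characteristic polynomial $\chi$. Every real polynomial

$$f(s,w)=\chi(s)+\sum_{j=1}^{n-1}q_j(s)w^j,\qquad \deg q_j\le n-j,\tag{5}$$

is a coefficientwise limit of polynomials $\det(sI-A_0+wL)$ with $L$ real.

*Proof.* For $n=1$ take $L=0$. For $n\ge2$, consider the affine space of real polynomials of total degree $n$ whose restriction to $w=0$ is $\chi$. Those that are reducible over $\mathbb C$ form an algebraic subset, which is proper because $\chi(s)+w$ is irreducible. After an arbitrarily small perturbation in this space, we may assume that:

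- $f$ is irreducible;
- $q_1$ vanishes at no root of $\chi$;
- the coefficient of $w^n$ is negative.

We show that such an $f$ is attained exactly.

For every large real $s$ the polynomial $f(s,\cdot)$ changes sign, so $f$ has infinitely many real zeros. By Bézout's theorem, no nonzero polynomial of degree at most $n-2$ vanishes on all of them. Hence there is a finite set $Z$ of real zeros of $f$ on which interpolation by polynomials of degree at most $n-2$ is uniquely solvable. For $0\le i\le n-1$, let $g_i$ be $s^{n-1-i}w^i$ minus its interpolant.

A polynomial of degree at most $n-1$ that vanishes on $Z$ is a combination of the $g_i$ with constant coefficients. Indeed, removing its leading terms leaves a polynomial of degree at most $n-2$ that vanishes on $Z$, and is thus zero. In the same way, $f$ is a combination of the $g_i$ with coefficients of degree at most one.

Apply the first fact to $wg_i-sg_{i+1}$ for $0\le i\le n-2$. Together with the second, it yields a real $n\times n$ matrix $H=H_0+sH_1+wH_2$ with

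$$H\,(g_0,\dots,g_{n-1})^\top=(0,\dots,0,f)^\top .$$

Multiplying by the adjugate of $H$ shows that $f$ divides $g_0\det H$. Since $f$ is irreducible and $\deg g_0=n-1$, $\det H$ is a constant multiple of $f$.

For $i\le n-2$, row $i$ of $H_1$ has the single nonzero entry $-1$, in column $i+1$. The last row has the entry $1$ in column $0$, as one sees from the coefficient of $s^n$. So $H_1$ is invertible, and $f=\det(H_1^{-1}H)=\det(sI-A'+wL')$ with $A',L'$ real.

The characteristic polynomial of $A'$ is $\chi$. At each root $\lambda$ we have $\operatorname{tr}\big(L'\operatorname{adj}(\lambda I-A')\big)=q_1(\lambda)\ne0$, so $\lambda I-A'$ has rank $n-1$. Thus $A'$ is cyclic and similar to $A_0$. The same similarity turns $L'$ into the required $L$. ∎

## III. The trace criterion

### A. Criterion for a given integer delay

Define

$$\mathrm T_d=\big[\operatorname{tr}A_p^{|i-j|}\big]_{i,j=0}^{d},\qquad \nu_d(A_p)=-\lambda_{\min}(\mathrm T_d)/d .$$

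We use the Carathéodory–Toeplitz theorem [8]: a real matrix $[c_{|i-j|}]_{i,j=0}^d$ is positive semidefinite if and only if there is a nonnegative measure $\sigma$ on $[0,\pi]$ with $c_j=\int\cos j\theta\,d\sigma$ for $0\le j\le d$.

**Theorem 1.** Let $A_p\in\mathbb R^{n\times n}$ and $d\ge1$.

(i) If $L$ makes (3) asymptotically stable, then $\nu_d(A_p)<\operatorname{rank}L\le n$.

(ii) If $A_p$ is cyclic and $\nu_d(A_p)\le n-8d$, then $d$ is admissible.

*Proof.* (i) Let $r=\operatorname{rank}L$. Then $\deg\pi_L\le n+rd$, so $\pi_L=\prod_{l=1}^{n+rd}(1-z_l\zeta)$ with all $|z_l|<1$, some possibly zero. Moreover, $\pi_L\equiv\det(I-\zeta A_p)$ modulo $\zeta^{d+1}$. Taking logarithms gives $\sum_lz_l^j=\operatorname{tr}A_p^j$ for $1\le j\le d$.

The sum of the Poisson kernels of the points $z_l$ is a strictly positive function on the circle. Its Fourier coefficient of index $j$ is $n+rd$ for $j=0$, and $\operatorname{tr}A_p^{|j|}$ for $1\le|j|\le d$. Its Toeplitz matrix $\mathrm T_d+rdI$ is therefore positive definite.

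(ii) The matrix $\mathrm T_d+(n-8d)dI$ is positive semidefinite. Its diagonal entry $n(d+1)-8d^2$ is thus nonnegative, which implies $n\ge4d$. Round this entry up to an even integer $M$. There is a measure $\sigma$ of mass $M$ on $[0,\pi]$ with $\int\cos j\theta\,d\sigma=\operatorname{tr}A_p^j$ for $1\le j\le d$.

Cut $\sigma$ into $M/2$ pieces of mass $2$ carried by consecutive intervals, splitting atoms if necessary. Pick $\theta_l$ in the $l$-th interval. The total variation of $\cos j\theta$ on $[0,\pi]$ is $2j$, so

$$\Big|\operatorname{tr}A_p^j-\sum_l2\cos j\theta_l\Big|\le4j .$$

Let $z_1,\dots,z_M$ be the points $\varrho e^{\pm\mathrm i\theta_l}$, and put $\delta_j=\operatorname{tr}A_p^j-\sum_lz_l^j$. Since $4<6\ln2$, we can choose $\varrho<1$ with $\sum_{j=1}^d|\delta_j|/j<6d\ln2$. Let $c(\zeta)$ be the Taylor polynomial of degree $d$ of

$$\exp\Big(-\frac1{6d}\sum_{j=1}^d\frac{\delta_j\zeta^j}{j}\Big).$$

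On the closed unit disc, $|c-1|<e^{\ln2}-1=1$. Hence $\tilde\pi=c^{6d}\prod_l(1-z_l\zeta)$ has no zero there. By construction, $\tilde\pi\equiv\det(I-\zeta A_p)$ modulo $\zeta^{d+1}$.

Both $\deg\tilde\pi\le M+6d^2$ and $n$ are at most $n(d+1)-d^2=(n-d)(d+1)+d$. So $\tilde\pi-\det(I-\zeta A_p)$ is a real combination of monomials $\zeta^{j(d+1)+i}$ with $1\le j\le n-d$ and $0\le i\le d$. Replace each of them by $s^{n-j-i}w^j$ and add $\det(sI-A_p)$. This gives a polynomial $f$ of the form (5) with $\tilde\pi(\zeta)=\zeta^nf(1/\zeta,\zeta^d)$.

By Lemma 1, $\tilde\pi$ is a limit of polynomials $\pi_L$. Those close enough to it have no zero in the closed disc. ∎

### B. Sampled plants and time-varying delays

Theorem 1(ii) needs $n\ge4d$, whereas a sampled plant often has a delay of many more steps than it has states. To cover this case, sample $\dot x_p=A_cx_p+B_cu$ with period $\tau=h/d$, so that

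$$A_p=e^{\tau A_c},\qquad B_p=\int_0^\tau e^{tA_c}B_c\,dt .$$

We call $h>0$ *attainable* for $A_c$ if $d$ is admissible for $e^{hA_c/d}$ for all large $d$. Let $h^\star(A_c)$ be the supremum of the attainable delays.

All our lower bounds on $h^\star$ come from a gain $L_c$ that makes

$$\dot e(t)=A_ce(t)-L_ce(t-h)\tag{6}$$

exponentially stable. This holds exactly when $\det(sI-A_c+L_ce^{-hs})$ has no zero with $\operatorname{Re}s\ge0$ [9]. Such a gain also handles time-varying delays. Robustness of this kind is familiar for predictors [10], and we include the version we need.

**Lemma 2.** Suppose that (6) is exponentially stable and $A_c+B_cK$ is Hurwitz. There are $\eta>0$ and $d_0$ with the following property. For every $d_{\rm n}=d\ge d_0$, system (2) with gains $K$, $L=\tau L_c$, $F=0$ is exponentially stable for all delay sequences with $|d(k)-d|\le\eta d$. In particular, exponential stability of (6) implies that $h$ is attainable.

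*Proof.* Rescale time so that $h=1$, and take $\eta<1$. System (2) has the form

$$x(k+1)-x(k)=\tau\big[(\mathcal A+O(\tau))x(k)+\mathcal A_{\rm n}x(k-d)+\mathcal A_{\rm d}x(k-d(k))\big]$$

with fixed matrices $\mathcal A,\mathcal A_{\rm n},\mathcal A_{\rm d}$. The limit system $\dot x=\mathcal Ax+(\mathcal A_{\rm n}+\mathcal A_{\rm d})x(t-1)$ is block triangular and exponentially stable.

A discrete solution bounded by $1$ on $[-2d,0]$ satisfies $|x(k)|\le e^{c\tau k}$ for $k\ge0$, with $c$ fixed. Choose an integer $t_1\ge4$ such that every solution of the limit system on $t\ge2$ that is bounded by $e^{2c}$ on $[1,2]$ is bounded by $1/4$ on $[t_1-2,t_1]$.

For small $\eta$ and large $d$, all these discrete solutions are bounded by $1/2$ on $[(t_1-2)d,t_1d]$. Otherwise, take counterexamples with $\eta\to0$ and $d\to\infty$. Their piecewise linear interpolants in $t=\tau k$ are uniformly bounded and uniformly Lipschitz on $[0,t_1]$. A subsequence converges uniformly, and its limit solves the limit system on $[2,t_1]$. This contradicts the choice of $t_1$.

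Iterating the contraction proves exponential stability. For the last assertion, take $B_c=I$ and $d(k)\equiv d$. ∎

### C. Construction of stable characteristic functions

In this subsection $h=1$. We first work in a class of functions larger than that of characteristic functions.

An entire function $g$ is a *symbol* of order $m$ and length $r$ if, for some $\Omega>0$,

$$g(s)=\sum_{j=0}^rk_j(s)e^{-js}\qquad(|s|\ge\Omega).\tag{7}$$

Here each $k_j$ is holomorphic on $|s|\ge\Omega$ and real on the real axis, with $k_j=O(|s|^{m-j})$ and $k_0/s^m\to1$ at infinity. We call $k_0$ the *head* of $g$, and set

$$\|g\|_\Omega=\sum_j\max_{|s|=\Omega}|k_j(s)|,\qquad \mu(g)=\inf_{\operatorname{Re}s\ge0}\frac{|g(s)|}{(1+|s|)^m}.$$

The symbol is *stable* if it has no zero with $\operatorname{Re}s\ge0$, which is equivalent to $\mu(g)>0$. In a product of symbols, orders and lengths add and heads multiply. Also, $\|\cdot\|_\Omega$ is submultiplicative and $\mu$ is supermultiplicative.

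Lemma 3 builds a stable symbol whose head is approximately right. Lemma 4 makes the head exact, and Lemma 5 turns the result into a gain.

The first step is a duality argument in the spirit of Krein's extension theorem for positive definite functions. It uses the factorization theorem of Akhiezer together with the Paley–Wiener theorem [11]: an entire function of exponential type at most $1$ that is nonnegative and integrable on $\mathbb R$ equals $|\hat\phi|^2$ there, for some complex $\phi\in L^2(0,1)$.

**Lemma 3.** Let $\kappa\in C^2[0,1]$ be real with $\kappa(0)=1$. Let $T>0$ satisfy $Q_\kappa(\phi)\ge-T\|\phi\|^2$ for all $\phi$. For every $\delta>0$ there is a stable symbol of some order $m\ge1$ and length at most $(T+\delta)m$, whose head $a$ is rational and satisfies $\|\kappa_a/m-\kappa\|_*<\delta$.

*Proof.* Let $\mathcal C$ be the set of functions

$$k(t)=\int\cos\omega t\,d\sigma(\omega)-\frac1\pi\int_0^W\cos\omega t\,d\omega,\tag{8}$$

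where $W>0$ and $\sigma$ is a finite nonnegative measure with compact support in $[0,\infty)$. An increase of $W$ can be absorbed into $\sigma$, so $\mathcal C$ is convex.

*Step 1: $\kappa/T$ lies in the $\|\cdot\|_*$-closure of $\mathcal C$.* If not, the Hahn–Banach theorem in $\mathbb R\times L^1$ gives a functional

$$\Lambda(k)=b_0k(0)+\int_0^1b(t)\,\frac{k(t)-k(0)}t\,dt,\qquad b\in L^\infty,$$

with $\Lambda(\kappa)/T<\inf_{\mathcal C}\Lambda$. The function $B(\omega)=\Lambda(\cos\omega\,\cdot)$ is even, entire and of exponential type at most $1$. Large point masses in (8) show that $B\ge0$ on $\mathbb R$. Taking $\sigma=0$ and $W\to\infty$ shows that $B$ is integrable. Hence $B=|\hat\phi|^2$ with $\phi\in L^2(0,1)$, and

$$\Lambda(\kappa)<-\frac T{2\pi}\int_{\mathbb R}B=-T\|\phi\|^2 .$$

Extend $\kappa$ to an even, compactly supported function that is $C^2$ on $[0,\infty)$. Then $\hat\kappa(\omega)=O(\omega^{-2})$, while $\|\cos\omega\,\cdot\|_*=O(\ln(2+|\omega|))$. We may therefore apply $\Lambda$ under the Fourier inversion integral:

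$$\Lambda(\kappa)=\frac1{2\pi}\int_{\mathbb R}\hat\kappa\,|\hat\phi|^2=Q_\kappa(\operatorname{Re}\phi)+Q_\kappa(\operatorname{Im}\phi)\ge-T\|\phi\|^2 .$$

This is a contradiction.

*Step 2: realization of (8).* Fix $k\in\mathcal C$. For integers $J\ge M\ge1$, let $\psi$ be the Laplace transform of the probability density on $[0,1]$ proportional to $t^M(1-t)^J$. Integration by parts gives $\psi=\psi_0+\psi_1e^{-s}$, where $\psi_0,\psi_1$ are polynomials in $1/s$ that are $O(|s|^{-M-1})$ at infinity. Also $|\psi|\le1$ for $\operatorname{Re}s\ge0$. Thus

$$G(s)=1-\tfrac12\psi(s)e^{-Ms}$$

is a stable symbol of order $0$, length $M+1$ and head $1$.

As $J\to\infty$, $\psi\to1$ locally uniformly. By Hurwitz's theorem we can choose $J$ so that, for each integer $|l|\le WM/2\pi$, $G$ has exactly one zero $\beta_l$ within distance $1/M$ of $(-\ln2+2\pi\mathrm il)/M$. These zeros are distinct and closed under conjugation.

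Choose finitely many frequencies $\omega_i$, depending on $M$ but lying in a fixed bounded interval, such that the measure with mass $2/M$ at each $\omega_i$ tends weakly to $\sigma$. Put

$$a(s)=\frac{\prod_i\big((s+1/M)^2+\omega_i^2\big)}{\prod_l(s-\beta_l)} .$$

Then $aG$ is entire. It is a stable symbol with head $a$, length $M+1$ and order $m=\kappa_a(0)$. As $M\to\infty$, we have $\kappa_a/M\to k$ in $C^1[0,1]$, because the sum over the $\beta_l$ is asymptotically a Riemann sum for the second term of (8).

Now take $k$ close to $\kappa/T$ in $\|\cdot\|_*$, and then $M$ large. Then $m/M$ is close to $1/T$ and $\kappa_a/m$ is close to $\kappa$, as required. ∎

**Lemma 4.** Let $a=\prod_{i=1}^N(s-\alpha_i)/(s-\beta_i)$ be real, with all $|\alpha_i|,|\beta_i|\le R$, where $R>0$. Let $\ell\ge2\|\kappa_a\|_*$ be a positive integer. There is a symbol $c$ of order $0$, length $\ell$ and head $a$ such that

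$$\mu(c)\ge3^{-\ell},\qquad \|c\|_{3R}\le3^N(3e^{2R})^\ell .$$

*Proof.* Let $b=a^{1/\ell}$ on $|s|>R$, with $b(\infty)=1$. The real function

$$u(t)=\frac1{2\pi\mathrm i}\oint_{|z|=2R}b(z)e^{zt}\,dz$$

has Laplace transform $b-1$. On the other hand, $\log b$ is the Laplace transform of $v(t)=-\kappa_a(t)/(\ell t)$. Hence $u=\sum_{j\ge1}v^{*j}/j!$, where $v^{*j}$ is the $j$-fold convolution. Since $\int_0^1|v|\le1/2$, we get $\int_0^1|u|\le e^{1/2}-1<2/3$.

The entire function $c_1(s)=1+\int_0^1u(t)e^{-st}dt$ thus has modulus at least $1/3$ on $\operatorname{Re}s\ge0$. Inserting the formula for $u$ gives, for $|s|>2R$,

$$c_1(s)=b(s)-\frac{e^{-s}}{2\pi\mathrm i}\oint_{|z|=2R}\frac{b(z)e^z}{s-z}\,dz .$$

So $c_1$ is a symbol of order $0$, length $1$ and head $b$. As $|b|\le3^{N/\ell}$ on $|s|\ge2R$, we have $\|c_1\|_{3R}\le3^{N/\ell}(1+2e^{2R})$. Take $c=c_1^\ell$. ∎

**Lemma 5.** Let $A_c\in\mathbb R^{n\times n}$ be cyclic, with characteristic polynomial $\chi$. Let $g$ be a stable symbol (7) with head $\chi$ and length $r\ge1$. Suppose that an integer $q$ satisfies

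$$1\le q\le\min(n/2,\;n-r),\qquad \frac{r\,\Omega\,e^{r\Omega}\,\|g\|_\Omega}{\mu(g)}<(2q)!\,.\tag{9}$$

Then some $L_c$ makes (6) exponentially stable for $h=1$.

*Proof.* Let $k_j^+$ be the polynomial part of $k_j$ at infinity. Then $k_0^+=\chi$ and $\deg k_j^+\le n-j$. For $t\ge0$ define the real function

$$v(t)=\sum_{0\le j\le\min(t,r)}\frac1{2\pi\mathrm i}\oint_{|z|=\Omega}k_j(z)e^{z(t-j)}\,dz .$$

For $\operatorname{Re}s>\Omega$ its Laplace transform is $\sum_j(k_j-k_j^+)e^{-js}$. It vanishes for $t<1$ because $k_0$ is a polynomial, and for $t\ge r$ because $g$ is entire. By analytic continuation,

$$g(s)=\sum_{j=0}^rk_j^+(s)e^{-js}+\int_1^rv(t)e^{-st}\,dt\quad(s\in\mathbb C),\qquad |v|\le\Omega e^{r\Omega}\|g\|_\Omega .$$

On each interval $[j,j+1]\subset[1,r]$, replace $t\mapsto e^{-st}$ by its Hermite interpolant of degree at most $2q-1$, which matches the derivatives of orders $0,\dots,q-1$ at both ends. The integral over that interval becomes a real combination of the functions $s^le^{-js}$ and $s^le^{-(j+1)s}$ with $l<q$. Since $q\le n-r$, this replaces $g(s)$ by $f(s,e^{-s})$ with $f$ of the form (5).

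For $\operatorname{Re}s\ge0$, the interpolation error is at most $|s|^{2q}/(2q)!\le(1+|s|)^n/(2q)!$. Therefore

$$|f(s,e^{-s})|\ge\Big(\mu(g)-\frac{r\Omega e^{r\Omega}\|g\|_\Omega}{(2q)!}\Big)(1+|s|)^n ,$$

and the bracket is positive by (9). Every monomial of total degree at most $n$ in $(s,e^{-s})$ is bounded by $(1+|s|)^n$ on this half-plane. Small changes in the coefficients of $f$ thus create no zero there, and Lemma 1 supplies $L_c$. ∎

### D. Criterion under fast sampling

The continuous counterpart of $\nu_d$ is

$$\nu(A_c)=\sup_{\|\phi\|=1}\big(-Q_\kappa(\phi)\big),\qquad \kappa(t)=\operatorname{tr}e^{tA_c}.$$

**Theorem 2.** Let $A_c\in\mathbb R^{n\times n}$ and $h>0$.

(i) If $h$ is attainable, then $\nu(hA_c)\le n$.

(ii) For all $\epsilon\in(0,1)$ and $R>0$ there is $n_0=n_0(\epsilon,R)$ with the following property. If $n\ge n_0$, $A_c$ is cyclic, $\rho(hA_c)\le R$ and $\nu(hA_c)\le(1-\epsilon)n$, then some $L_c$ makes (6) exponentially stable. In particular, $h$ is attainable and Lemma 2 applies.

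*Proof.* Rescale time so that $h=1$.

(i) Let $\phi$ be continuous and $v=(\phi(i/d))_{i=0}^d$. For large $d$, Theorem 1(i) gives $d^{-2}v^\top(\mathrm T_d+ndI)v\ge0$. In the limit, $Q_\kappa(\phi)+n\|\phi\|^2\ge0$. Continuous functions are dense in $L^2(0,1)$, so (i) follows.

(ii) Suppose there are counterexamples of orders $n\to\infty$, with characteristic polynomials $\chi_n$. The entire functions $\kappa_{\chi_n}/n$ are bounded by $e^{R|t|}$. Along a subsequence they converge, with their derivatives, locally uniformly to some $\kappa$. This $\kappa$ satisfies the hypotheses of Lemma 3 with $T=1-\epsilon$.

Apply that lemma with $\delta=\epsilon/10$. It gives a symbol $g_0$ of order $m$ and head $a_0$, which does not depend on $n$. Write $n=jm+m'$ with $0\le m'<m$, and put

$$g_1=(s+1)^{m'}g_0^{\,j},\qquad a=\frac{\chi_n}{(s+1)^{m'}a_0^{\,j}} .$$

The function $a$ has equally many zeros and poles, $O(n)$ in number, all in a fixed disc $|s|\le R'$. We take $R'$ large enough that (7) holds for $g_0$ with $\Omega=3R'$. Moreover,

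$$\|\kappa_a\|_*/n\longrightarrow\|\kappa-\kappa_{a_0}/m\|_*<\epsilon/10 .$$

For large $n$, Lemma 4 therefore applies with $\ell=\lceil\epsilon n/5\rceil$ and gives a symbol $c$. The product $g=g_1c$ is stable and has head $\chi_n$. Its length satisfies $r\le(1-0.9\epsilon)n+\ell\le(1-\epsilon/2)n$.

Take $q=\lfloor\epsilon n/2\rfloor$. Since $g_0$ and $\Omega$ are fixed, the quotient in (9) is at most $e^{O(n)}$, whereas $(2q)!=n^{(\epsilon+o(1))n}$. Thus Lemma 5 provides a stabilizing gain for large $n$, a contradiction. ∎

## IV. Application to observer-controller co-design

Suppose that $A_c$ has a real eigenvalue $p>0$, and let $h=\tau d_{\rm n}$. By Proposition 1, the LMIs of [1] require $e^{ph/d_{\rm n}}<1+1/d_{\rm n}$. Hence, for every sampling period and every tuning, they require

$$ph<1.\tag{10}$$

We now compare (10) with the limit of the compensator.

### A. Plants with real nonnegative poles

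**Corollary 1.** If the eigenvalues of $A_c$ are real and nonnegative, with mean $p>0$, then $h^\star(A_c)\le2/p$. For the Jordan block $J_n(p)$ of order $n$, $h^\star(J_n(p))\to2/p$ as $n\to\infty$.

*Proof.* For $\phi(t)=t-1/2$ one has $\int_0^{1-u}\phi(t)\phi(t+u)\,dt=(1-3u+2u^3)/12$. For $\kappa(t)=e^{Pt}$, the quotient $-Q_\kappa(\phi)/\|\phi\|^2$ therefore equals

$$\Theta(P)=-2\int_0^1e^{Pu}(1-3u+2u^3)\,du=\sum_{j\ge1}\frac{6j\,P^j}{j!\,(j+1)(j+2)(j+4)} .$$

This function is convex and strictly increasing on $[0,\infty)$, and direct integration gives $\Theta(2)=1$. If $h$ is attainable, Theorem 2(i) gives $\sum_i\Theta(h\lambda_i)\le n$, where the $\lambda_i$ are the eigenvalues. By Jensen's inequality, $hp\le2$.

For the Jordan block, $\nu(hJ_n(p))=n\,\nu(hp)$, where a scalar is viewed as a $1\times1$ matrix. By Theorem 2(ii), it suffices to prove that $\nu(P)<1$ for $0<P<2$.

The function $\nu(P)$ is continuous and $\nu(0)=0$. If the claim failed, we would have $\nu(P)=1$ for some $P\in(0,2)$. The integral operator is compact and commutes with reflection about $1/2$. So there would be a nonzero $\phi$, even or odd about $1/2$, with

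$$\phi(t)=-\int_0^1e^{P|t-t'|}\phi(t')\,dt' .$$

Differentiation gives $\phi'(1)=P\phi(1)$ and $\phi''=-\omega^2\phi$, where $\omega=\sqrt{P(2-P)}\in(0,1]$. In the even case, $P=-\omega\tan(\omega/2)<0$. In the odd case,

$$P=\omega\cot(\omega/2)\ge2\cos(\omega/2)\ge2-P(2-P)/4>P .$$

Both are impossible. ∎

**Remark 2.** The matrix $pI$ has the same traces as $J_n(p)$, but $h^\star(pI)\le1/p$ by Remark 1. So cyclicity cannot be dropped from Theorem 2(ii).

### B. Plants with one unstable pole

**Theorem 3.** Fix $\gamma\ge1$. For all sufficiently large $n$, the following hold for every $A_c\in\mathbb R^{n\times n}$.

(i) If the eigenvalues with positive real part are real, and $p>0$ is the largest of them, then
$$p\,h^\star(A_c)\le\ln n+\ln\ln n+3 .$$

(ii) Suppose that $A_c$ is cyclic, that $p>0$ is a simple eigenvalue, that all other eigenvalues have nonpositive real part, and that $\rho(A_c)\le\gamma p$. Then for every $h>0$ with
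$$ph\le P_n:=\ln n+\ln\ln n-4-\ln\gamma ,$$
some $L_c$ makes (6) exponentially stable. In particular, $h$ is attainable and Lemma 2 applies.

*Proof.* Rescale time so that $h=1$, and write $P$ for the rescaled pole $ph$.

(i) Assume that the delay is attainable and that $P>2$. Let $\phi$ equal $1$ on $[0,1/P]$, $-1$ on $[1-1/P,1]$, and $0$ elsewhere. The function $\kappa(t)=\operatorname{tr}e^{tA_c}$ is at most $en$ for $0\le t\le1/P$, and at least $e^{P-2}-n$ for $t\ge1-2/P$. Theorem 2(i) gives

$$0\le n\|\phi\|^2+Q_\kappa(\phi)\le\frac{2n}P+\frac{2(en+n-e^{P-2})}{P^2}.$$

Hence $e^{P-2}/(P+4)\le n$. The left side increases with $P$, and for large $n$ it exceeds $n$ at $P=\ln n+\ln\ln n+3$.

(ii) Let $\lambda_2,\dots,\lambda_n$ be the other eigenvalues and $\chi$ the characteristic polynomial. Put

$$\delta=\frac1{50\gamma},\qquad R=\gamma P_n+1,\qquad g_1=(s+\delta)\prod_{i=2}^n(s-\lambda_i+\delta),\qquad a=\frac{\chi}{g_1}.$$

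All roots of $\chi$ and $g_1$ lie in $|s|\le R$, and

$$\kappa_a(t)=(e^{Pt}-1)+(1-e^{-\delta t})\Big(1+\sum_{i\ge2}e^{\lambda_it}\Big).$$

We have $\int_0^1(e^{Pt}-1)\,dt/t\le\sum_{j\ge1}P_n^j/(j\cdot j!)\le2e^{P_n}/P_n$. For large $n$ also $P_n\ge\ln n$, so

$$\|\kappa_a\|_*\le\Big(2e^{-4}+\frac1{50}\Big)\frac n\gamma<\frac n{17\gamma}.$$

Lemma 4 applies with $N=n$ and $\ell=\lfloor n/(8\gamma)\rfloor$, and gives a symbol $c$. The product $g=g_1c$ is stable, with head $\chi$ and length $r=\ell$.

Take $\Omega=3R$ and $q=\lfloor n/2\rfloor$. Clearly $\|g_1\|_\Omega\le(4R)^n$. For a root $\beta$ of $g_1$ and $\operatorname{Re}s\ge0$, we have $|s-\beta|\ge\delta$ and $1+|s|\le1+R+|s-\beta|$. Hence $\mu(g_1)\ge(\delta/(R+2))^n$. With the bounds of Lemma 4, the quotient in (9) is at most

$$\exp\big(5R\ell+O(n\ln\ln n)\big)=n^{(5/8+o(1))n},$$

uniformly in $A_c$. Since $(2q)!=n^{(1+o(1))n}$, Lemma 5 applies for large $n$. ∎

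Theorem 3 covers, for instance, every diagonal matrix with one entry $p$ and $n-1$ distinct entries in $[-p,0)$. Adding stable modes therefore extends the attainable delay without bound, while (10) stays the same.

### C. Numerical example

A gap is already present for the second-order plant used in [1], whose matrix is

$$A_p=\begin{bmatrix}0.6693&-0.0042\\0.4231&1.0501\end{bmatrix}.$$

Its eigenvalues are $a=1.045374\ldots$ and $b=0.674025\ldots$. Since $1/(a-1)=22.03\ldots$, Proposition 1 shows that the co-design LMIs are infeasible for every $d_{\rm n}\ge23$, even when the delay is constant.

On the other hand, every $d\le42$ is admissible. By pole placement, gains of rank one give (3) the characteristic polynomials, up to a power of $z$,

$$\Pi_c(z)=z^d(z-a)(z-b)+c(1-b)(az-1),\qquad c>0 .$$

On the unit circle, $|az-1|=|z-a|$ and $|z-b|\ge1-b$, with equality only at $z=1$. By Rouché's theorem, for $c<1$ one root lies outside the circle and all others lie inside. For $c=1$ the only root on the circle is $z=1$, and

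$$\frac{\Pi_1'(1)}{(a-1)(1-b)}=\frac{a+1}{a-1}-\frac1{1-b}-d=42.009\ldots-d>0 .$$

As $\partial_c\Pi_c(1)>0$, this simple root moves to the left when $c$ increases through $1$. It is therefore the root that was outside, and all roots are inside the circle for $c$ slightly above $1$.

### D. Discussion on other strategies and on the scope of the results

Theorem 3.1 of [5] gives plants of order $n$, stabilized by rank-one gains, for which the delay times the mean pole is arbitrarily close to $n$. All coefficients of those plants are tuned to the delay and to one multiple root. They show that the assumption of real unstable poles in Theorem 3(i) is needed. Theorems 1 and 2 instead apply to a prescribed spectrum, real or complex, and bound every square gain. Other architectures, such as chains of sub-predictors [12], handle longer delays by enlarging the observer, and our upper bounds do not apply to them.

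The sufficient conditions are existence results. The order $n_0$ in Theorem 2 comes from a compactness argument, the gains may be large and ill-conditioned, and the width $\eta$ in Lemma 2 is not estimated. The results concern the nominal delay and intervals around it. In particular, Section IV-C treats constant delays and does not enlarge the interval $1\le d(k)\le17$ obtained in [1] with $d_{\rm n}=1$.

## V. Conclusion

The nominal delay of the compensator in [1] is limited by a positivity condition on the traces of the powers of the plant matrix. For cyclic plants of large order, this condition is also sufficient within the margins of Theorems 1 and 2. Under fast sampling it yields the sharp constant $2$ for real nonnegative poles. It also yields the law $\ln n+\ln\ln n+O(1)$ for cyclic plants with a single unstable pole and a comparable spectral radius. The co-design LMIs remain at the scalar value $1$ for any quadratic functional, so closing the gap requires a different multiplier. The exact limit for small orders, and the trade-off between the nominal delay and the width of the delay interval, remain open.
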